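# Sharp Sample-Size Thresholds for the (1+1)-EA on Noisy LeadingOnes

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms often handle noisy fitness values by averaging $k$ independent evaluations. For the (1+1)-EA with reevaluation on LeadingOnes, a large fixed $k$ is known to turn an exponential running time into a polynomial one. We determine how large $k$ must be. There is an absolute constant $\kappa\in(0,1)$ such that the threshold is $\kappa\sigma^2$ under additive Gaussian noise of variance $\sigma^2$, and $\kappa\,p(4-3p)n^2/(12(1-p)^2)$ under one-bit noise with a fixed probability $p\in(0,1)$. The expected number of iterations is $\Theta(n^2)$ at any fixed factor above the threshold, and $e^{\Theta(n)}$ at any fixed factor below it. For one-bit noise with arbitrary $p=p(n)$, we determine the order of its logarithm for all $k$ outside a constant-factor window. For $p=1/2$, the best fixed sample size gives expected running time $\Theta(n^4)$, improving the known $O(n^6)$. For $p=1$, the expected time until the optimum is accepted is polynomial exactly when $k=\Omega(n^4/\log^2 n)$ and $k=O(n^4\log n)$.

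## 1 Introduction

When fitness values come from measurements or simulations, an evolutionary algorithm (EA) may prefer the worse of two solutions. Sampling counters this by averaging $k$ evaluations of each solution. Since every iteration becomes $k$ times as expensive, one wants the smallest $k$ that works.

The running time analysis of noisy EAs began with Droste (2004) and was extended by Gießen and Kötzing (2016) and Dang-Nhu et al. (2018), among others. For the (1+1)-EA without sampling on LeadingOnes under one-bit noise with $p\le1/2$, Sudholt (2021) obtained the bound $\Theta(n^2)\,e^{\Theta(\min\{pn^2,n\})}$.

Qian et al. (2018) proved that sampling can reduce the running time on OneMax and LeadingOnes from exponential to polynomial. On LeadingOnes they used $k=10n^4$ for one-bit noise with $p=1/2$, which gives running time $O(n^6)$. For Gaussian noise they used $k=\lceil12en^2\sigma^2\rceil$, and showed that $k=1$ fails if $\sigma^2\ge n^2$. The approach of Akimoto et al. (2015), which makes all comparisons correct with high probability, needs only $O(\sigma^2\log n)$ samples for $\sigma\ge1$. Qian et al. (2019) showed that $k=4n^4\log n/15$ works under one-bit noise even for $p=1$, where $k\ge n^5$ fails (Qian et al., 2021). These results do not identify the necessary sample size.

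In this paper we replace the LeadingOnes results of Qian et al. (2018) by matching upper and lower bounds.

| Noise | Known sufficient $k$ | This paper |
|---|---|---|
| Gaussian | $O(1+\sigma^2\log n)$ | sharp threshold $\kappa\sigma^2$ (Theorem 3) |
| one-bit, fixed $p\in(0,1)$ | order $n^4\log n$; $10n^4$ for $p=\frac12$ | sharp threshold $\kappa\frac{p(4-3p)}{12(1-p)^2}n^2$ (Theorem 4) |
| one-bit, $p=1$ | $4n^4\log n/15$ | polynomial iff $k=\Omega(n^4/\log^2n)$ and $k=O(n^4\log n)$ (Corollary 2) |

For any $p=p(n)$ bounded away from 1, we also show that Sudholt's formula for the number of iterations persists until $k$ is of order $pn^2$. The best fixed $k$ then gives expected running time $\Theta(n^2+pn^4)$ (Corollary 1). All results concern the sample mean with a fixed sample size. Other estimators, such as the median (Doerr and Sutton, 2019), are not subject to our lower bounds.

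Near the threshold, wrong comparisons are frequent. Moreover, a lost prefix leaves behind a run of 1-bits that one mutation can recover. We handle this with a potential that accounts for all prefixes at once. The constant $\kappa$ comes from the velocity of a front in a particle system. Such fronts have been studied for other systems, e.g., by Blondel (2013), and we use standard monotone couplings (Liggett, 1985).

Section 2 gives the setting and tools. Sections 3 and 4 treat prior and posterior noise, and Section 5 shows that they share one threshold constant. Section 6 treats overly large samples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Optimization Problem and Noise Models

For $x\in\{0,1\}^n$, the LeadingOnes value $\mathrm{LO}(x)$, also called the *level* of $x$, is the length of its longest prefix of 1-bits. Let $m(x)$ be the increase in level caused by flipping the first 0-bit, with $m(1^n)=0$.

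**Definition 1 (One-bit Noise).** With probability $1-p$, the noisy fitness $f^{\rm n}(x)$ equals $\mathrm{LO}(x)$. With probability $p\in(0,1]$, it is the level of $x$ after a uniformly chosen bit has been flipped.

**Definition 2 (Additive Gaussian Noise).** The noisy fitness is $\mathrm{LO}(x)$ plus an $\mathcal N(\nu,\sigma^2)$ variable, where $\sigma>0$.

### 2.2 Evolutionary Algorithm and Sampling

**Algorithm 1 ((1+1)-EA with sample size $k$).** Start from a uniformly random $x$. In each iteration, create $y$ by flipping each bit of $x$ independently with probability $1/n$. Compute $\hat f(x)$ and $\hat f(y)$, each the average of $k$ new independent noisy evaluations. Replace $x$ by $y$ if $\hat f(y)\ge\hat f(x)$.

Let $\xi_t$ be the solution after $t$ iterations, and let $\tau=\min\{t:\xi_t=1^n\}$. We freeze the chain at $\tau$. As in Qian et al. (2018), the expected running time is $k+2k\,\mathbb E\tau$. The parameters may depend on $n$ unless called fixed, and $n$ is always sufficiently large.

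Write $a(x,y)=P(\hat f(y)\ge\hat f(x))$. We use the following facts freely.

- A prescribed single-bit mutation has probability at least $1/(en)$.
- For each $j<\mathrm{LO}(x)$, the offspring has level $j$ with probability at most $1/n$.
- If $f^{\rm n}(y)$ stochastically dominates $f^{\rm n}(x)$, then $a(x,y)\ge1/2$. In both noise models, this applies to flipping a bit after the second 0-bit.

### 2.3 Analysis Tools

For a function $V$, put $\mathcal DV(x)=n\,\mathbb E[V(\xi_{t+1})-V(x)\mid\xi_t=x]$.

**Lemma 1 (Additive Drift; He and Yao, 2001).** If $V\ge0$ and $\mathcal DV\le-c<0$ outside a target set, then the expected time to reach that set from $x$ is at most $nV(x)/c$.

**Lemma 2.** Let $W$ be a sum of independent centered variables bounded by $b$ in absolute value, and let $v=\operatorname{Var}W$. Then $\mathbb EW^4\le3v^2+b^2v$. If $v\ge\varepsilon b^2$, then $P(W\ge c\sqrt v)\ge c$ for some $c=c(\varepsilon)>0$.

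*Proof.* Expanding $W^4$ gives the first claim. With $K=3+1/\varepsilon$, Hölder's inequality gives $\mathbb EW_+=\mathbb E|W|/2\ge\sqrt{v/K}/2$. The Paley–Zygmund inequality then gives $P(W_+\ge\mathbb EW_+/2)\ge1/(16K)$. ∎

We now define our potential. Call the last $L\le n$ bits the *window*, and number them $1,\dots,L$. Fix $h\in\{0,1\}$; only Lemma 4 uses $h=1$. Let
$$Z_j=\max\{0,\ (\text{number of zeros among window bits }1,\dots,j)-h\},$$
with $Z_j=0$ for $j\le0$. Let $u$ be the largest $j\le L$ with $Z_j=0$. For $\theta>0$, set
$$\Phi=(1-e^{-\theta})\sum_{j=-\infty}^{L}e^{\theta j}2^{-Z_j}=e^{\theta u}+\Phi^+,$$
where $\Phi^+$ collects the terms with $j>u$. Thus $\Phi(1^n)=e^{\theta L}$. Write $x^l$ for $x$ with window bit $l$ flipped, and consider the condition
$$(N_\beta)\qquad a(x,x^l)\ge\beta\quad\text{for every 1-bit }l>u\text{ of the window}.$$

**Lemma 3.** For $\beta\in(0,1]$, let $\theta_0=\beta/(24e)$. There is $C_0=C_0(\beta)$ such that, if $\theta\le\theta_0$ and $(N_\beta)$ holds at $x\ne1^n$, then
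$$\mathcal D\Phi\le C_0\theta e^{\theta u}-\Phi^+-\frac{\Phi}{2e}\sum_{d=1}^{u}a(x,x^{u+1-d})(1-e^{-\theta d}).\tag{1}$$
For $h=1$ the last term is omitted. Moreover, $\mathbb E\Phi(\xi_0)\le2$.

*Proof.* The term $2^{-Z_j}$ can increase only if $Z_j\ge1$. Then there are $z\le2Z_j$ zeros among the first $j$ window bits, and each flipped zero at most doubles the term. Its expected increase is therefore at most
$$2^{-Z_j}\big((1+1/n)^z-1\big)\le4Z_j2^{-Z_j}/n.$$

For decreases we count only single-bit mutations. Let $j=u+d$ with $d\ge1$, and put $b=\beta/(2e)$. Bits $u+1,\dots,j$ contain $d-Z_j$ ones, and flipping any of them halves the term. Hence
$$\mathcal D2^{-Z_j}+2^{-Z_j}\le2^{-Z_j}(6Z_j-bd)\le6d\,2^{-bd/6},$$
because the middle expression is positive only if $Z_j>bd/6$. Summing gives the first two terms of (1), with $C_0=\sum_{d\ge1}6d\,e^{\theta_0d}2^{-bd/6}<\infty$.

If $h=0$, flipping bit $u+1-d$ halves all terms with $j>u-d$. These sum to $\Phi-e^{\theta(u-d)}\ge(1-e^{-\theta d})\Phi$, which gives the last term. Finally, $\mathbb E2^{-Z_j}\le2(3/4)^j$ for a uniform string, and summing yields $\mathbb E\Phi(\xi_0)\le2$. ∎

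**Lemma 4.** In both noise models, $\mathbb E\tau=\Omega(n^2)$ uniformly in all parameters.

*Proof.* Take $L=n$, $h=1$, $\beta=1/2$ and $\theta=\theta_0$. By (1), $\mathbb E\Phi(\xi_t)\le2e^{C_0\theta t/n}$. Markov's inequality gives $P(\tau\le n^2/(2C_0))\le2e^{-\theta n/2}$. ∎

The next lemma gives exponential lower bounds. It tolerates a set $\mathcal E$ of solutions at which the window is protected against losses.

**Lemma 5.** For each $\beta\in(0,1]$ there are $c,C>0$ with the following property. Let $D$ be an integer with $1\le D\le L/2$, and let $\alpha\in(0,1]$ satisfy $\alpha D^2\ge C$. Suppose that, for some set $\mathcal E$, every $x\ne1^n$ satisfies $(N_\beta)$ and:

1. If $x\notin\mathcal E$ and $u\ge D$, then $a(x,x^l)\ge\alpha$ for $u-D<l\le u$.
2. If $x\in\mathcal E$, some single-bit flip outside the window leaves $\mathcal E$ and is accepted with probability at least $\beta$.
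3. If $x\notin\mathcal E$, then, given any mutation outcome inside the window, the next solution is in $\mathcal E$ with probability at most $2/n$.

Then $P(\tau\le t)\le C\big(1+t/(nL)\big)e^{-cL\min\{1,\alpha D\}}$ for all $t$.

*Proof.* Put $C_1=C_0(1+4e^2/\beta)$ and
$$\theta=\min\Big\{\theta_0,\ \frac{\beta}{4e^2C_0},\ \frac{\alpha D}{8eC_1}\Big\},\qquad\chi=\frac{2eC_0\theta}{\beta}\le\frac1{2e},\qquad\Psi=(1+\chi\mathbf 1_{\mathcal E})\Phi.$$
On $\mathcal E$, (1) and condition 2 give $\mathcal D\Psi\le2C_0\theta\Phi-\chi\beta\Phi/e=0$.

An offspring $y$ satisfies $\mathbb E\Phi(y)\le(1+1/n)^n\Phi(x)\le e\Phi(x)$. Outside $\mathcal E$, condition 3 thus gives $\mathcal D\Psi\le\mathcal D\Phi+2e\chi\Phi$. By (1), this is at most $C_1\theta e^{\theta u}$ plus the last (nonpositive) term of (1). By concavity,
$$\sum_{d=1}^D(1-e^{-\theta d})\ge\tfrac D4\min\{1,\theta D\}.$$
So if $u\ge D$ and $\alpha D^2\ge8eC_1$, condition 1 yields $\mathcal D\Psi\le0$.

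Hence $\mathcal D\Psi\le C_1\theta e^{\theta L/2}$ everywhere, and Markov's inequality gives
$$P(\tau\le t)\le\big(4+C_1\theta e^{\theta L/2}t/n\big)e^{-\theta L}\le\big(4+2C_1t/(nL)\big)e^{-\theta L/4}.\qquad∎$$

## 3 Robustness to Prior Noise

This section treats one-bit noise with arbitrary $p$ and $k$. The bounds are expressed through
$$s=n\sqrt{p/k},\qquad H=\min\{pn^2,\ n,\ ns\},\qquad\delta=\max\{0,\ p/n-(1-p)\},\qquad J=k\delta^2/n^2.$$
Here $s$ bounds the standard deviation of $\hat f$. Note that $J=0$ unless $p>n/(n+1)$.

### 3.1 Acceptance Probabilities

Let $x$ have level $i$. Each of the values $0,\dots,i-1$ of $f^{\rm n}(x)$ has probability $p/n$. If $i<n$, so does $i+m(x)$. The remaining mass is at $i$. With $\gamma_j=1-pj/n$ and $G(i)=\gamma_1+\dots+\gamma_i$, the mean is
$$\mu(x)=G(i)+p\,m(x)/n.$$
The variance is at most $pn^2$, and it is $\Omega(pn^2)$ if $i\ge n/4$.

For $y$ of level $j<n$ we have $m(y)\le n-j$. Consequently,
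$$\mu(y)\le G(j+1)+p/n-(1-p),\qquad\mu(x)-\mu(y)\ge G(i)-G(j+1)\quad\text{if }j<i<n.\tag{2}$$
We call $\Gamma=\mu(x)-\mu(y)$ the *gap*. For $\Gamma>0$, the inequalities of Chebyshev and Hoeffding give
$$a(x,y)\le\min\{2s^2/\Gamma^2,\ e^{-k\Gamma^2/n^2}\}.\tag{3}$$

**Lemma 6.** There is an absolute constant $c_1\in(0,1/2]$ such that the following hold.

(a) If $kp>1/2$, one of $x,y$ has level at least $n/4$, and $\Gamma\le c_1s$, then $a(x,y)\ge c_1$.

(b) Let $y$ arise from $x$ by flipping one 0-bit. Then $a(x,y)\ge c_1e^{-144J}$. Unless $y=1^n$ and $\mathrm{LO}(x)\ge n-2$, we have $a(x,y)\ge c_1$.

(c) Let $x$ have level $i<n$. Apart from mutations of total probability at most $1/n^2$, which lose one level, an offspring of level $i-d$ is accepted with probability at most $q_d$, where
$$\sum_{d\ge1}q_d=O(pn/\gamma_i),\qquad\sum_{d\ge1}d\,q_d=O(s^2/\gamma_i^2).$$
If $kp>1/2$, then $q_d\le(4s/(d\gamma_i))^4$.

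*Proof.* The variable $W=\hat f(y)-\hat f(x)+\Gamma$ is a sum of independent centered variables bounded by $n/k$. Its variance is at most $2s^2$, and $s^2=kp\,(n/k)^2$.

(a) Here $\operatorname{Var}W=\Omega(s^2)=\Omega((n/k)^2)$, so Lemma 2 applies.

(b) If the flipped bit is not the first zero, the level is unchanged and $m(y)\ge m(x)$. Thus $f^{\rm n}(y)$ dominates $f^{\rm n}(x)$.

Otherwise let $i=\mathrm{LO}(x)$. The probabilities of a value at least $t$ agree for $t\le i$. For $i<t\le i+m(x)$, they are $p/n$ for $x$ and $1-pt/n$ for $y$. So domination holds unless $y=1^n$ and $\delta>0$.

In that case $p>1/2$. By (2), $\Gamma\le\delta$. If $i\le n-3$, then even $\Gamma\le p/n-\gamma_{n-1}\le0$, and (a) applies.

For general $i$, put $\epsilon=12\delta/n$. Multiply the probability of each value $t\le n-1$ of $f^{\rm n}(1^n)$ by $1+\epsilon(2t-n+1)/n$. The result is a distribution with variance $\Omega(n^2)$ whose mean is larger by $2p\delta(1-n^{-2})\ge\delta$. Under it, $y$ is accepted with probability $\Omega(1)$ by Lemma 2. The likelihood ratio of the $k$ samples has second moment at most $(1+\epsilon^2)^k\le e^{144J}$. The Cauchy–Schwarz inequality gives $a(x,y)=\Omega(e^{-144J})$.

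(c) For $d\ge2$, (2) gives $\Gamma\ge d\gamma_i/2$. For $d=1$, exclude the mutations that flip both bits $i$ and $i+1$. Then $m(y)=1$ and $\Gamma\ge\gamma_i$.

Set $(A,R)=(1,2s)$ if $kp>1/2$, and $(A,R)=(2kp,2n/k)$ otherwise. Lemma 2 gives $\mathbb EW^4\le AR^4$. Also $a(x,y)\le A$, since acceptance requires noise in some evaluation. We can therefore take
$$q_d=A\min\{1,(2R/(d\gamma_i))^4\}.$$
The two sums are $O(AR/\gamma_i)$ and $O(AR^2/\gamma_i^2)$. Finally, $AR\le4pn$ and $AR^2\le8s^2$. ∎

### 3.2 Insufficient Sample Sizes

Near the optimum, one level is worth about $1-p$ in expected fitness. We first bound the time from below when $s$ is much larger than this.

**Theorem 1.** There are absolute constants $c,C>0$ such that, under one-bit noise with $s\ge C(1-p)$,
$$\mathbb E\tau\ge c\,n^2\min\{1,s\}\,e^{cH}.$$

*Proof.* By Lemma 4 we may assume that $H$ exceeds a large constant. It then suffices to apply Lemma 5 with $L=\Theta(n\min\{1,s\})$ and $L\min\{1,\alpha D\}=\Omega(H)$.

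*Case $kp\le1/2$.* Here $n/k\ge s\ge C/2$. Take
$$L=\lfloor n/2\rfloor,\quad D=\lfloor n/(8k)\rfloor,\quad\alpha=kp/16,\quad\beta=1/4,\quad\mathcal E=\emptyset.$$
With probability at least $1/4$, no evaluation is noisy. This handles every flip that preserves the level.

It remains to check condition 1 when $x$ has no zero outside the window, so that its level is $i\ge n/2$. With probability at least $kp/16$, exactly one evaluation of the parent is noisy, it flips one of the first $\lceil n/4\rceil$ bits, and no evaluation of the offspring is noisy. Then $\hat f(x)\le i-n/(4k)\le i-D$, and the offspring is accepted. Since $\alpha D^2=\Omega(s^2)$ and $\alpha D=\Omega(pn)$, Lemma 5 applies for large $C$.

*Case $kp>1/2$.* Take $\alpha=\beta=\min\{c_1,1/32\}$, a constant $D$ large enough for Lemma 5, and
$$L=\lfloor\min\{n/2,\ c_1ns/(4D)\}\rfloor.$$
As $H$ is large, $L\ge2D$. For $C\ge4D/c_1$ and $j\ge n-L$, we have $\gamma_j\le1-p+L/n\le c_1s/(2D)$. Thus every flip considered in $(N_\beta)$ or condition 1 has gap at most $c_1s/2+L/n\le c_1s$. If $\mathrm{LO}(x)\ge n/4$, Lemma 6(a) gives the required bounds.

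Suppose $\mathrm{LO}(x)<n/4$ and $k\le n$. Given that none of the $2k$ evaluations flips the first zero, parent and offspring have identically distributed estimates. The acceptance probability is at least $\frac12(1-1/n)^{2n}\ge1/32$, so $\mathcal E=\emptyset$ works.

If $k>n$, let $\mathcal E$ consist of the solutions of level below $n/4$ with exactly one zero outside the window. All flips still to be checked in $(N_\beta)$ and condition 1 then lie after the second zero. Condition 2 follows from Lemma 6(b).

For condition 3, first let $x\notin\mathcal E$ have a zero outside the window. Entering $\mathcal E$ requires flipping one of its first two such zeros, which has probability at most $2/n$. If $x$ has no such zero, entering $\mathcal E$ requires accepting a gap of at least $n/10$, by (2). By (3), this has probability at most $e^{-n/100}$. ∎

### 3.3 Sufficient Sample Sizes

The next theorem matches this exponent. Its proof uses a lucky sequence of single-bit flips, as in Doerr (2021), and exponential level weights, as in Qian et al. (2019).

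**Theorem 2.** Under one-bit noise, $\mathbb E\tau\le n^2e^{O(1+H+J)}$. There is an absolute constant $c>0$ such that $\mathbb E\tau\le n^2e^{O(1+J)}$ if $s\le c(1-p)$.

*Proof.* By Lemma 6(b,c), the expected change of level at a level $i\le n-3$ is at least
$$\frac{c_1}{en}-\frac1n\sum_d d\,q_d-\frac1{n^2}.\tag{4}$$
This is $\Omega(1/n)$ if $\gamma_i\ge C_2s$, for a suitable constant $C_2$.

Let $3\le L\le n+1$ be an integer such that $\gamma_i\ge C_2s$ for all $0\le i\le n-L$. We claim that $\mathbb E\tau\le n^2e^{O(L+J)}$.

By Lemma 1, a level above $n-L$ is reached from any solution in $O(n^2)$ expected iterations. At such a level, the solution changes with probability $O(L/n)$. Indeed, a changed offspring of level at least $n-L-1$ must flip one of the last $L+1$ bits. An offspring of level $n-L-1-d$ has gap at least $dC_2s$ by (2), so it is accepted with probability $O(d^{-2})$ by (3).

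Now start an *attempt*, which continues as long as every change flips a single 0-bit. When $z\ge2$ zeros remain, the next change is of this kind with probability at least $z/M$, where $M=O(L)$. For $z=1$ there is an additional factor $e^{-144J}$. An attempt starting with $z$ zeros therefore reaches $1^n$ with probability at least
$$e^{-144J}z!/M^z\ge e^{-144J-M}.$$
Its expected length is $O(n\log n+ne^{144J})$. Repeating both phases proves the claim.

If $s\le(1-p)/C_2$, take $L=3$ to obtain the second statement. In general $\gamma_i\ge(n-i)/n$, so we may take $L=\min\{n+1,\,3+\lceil C_2ns\rceil\}$. This proves the first statement unless $H=pn^2$.

In that case $p\le1/n$, $J=0$ and $\gamma_i\ge1/2$. Let $\rho=1+C_3pn$ and $V(x)=\sum_{j=\mathrm{LO}(x)}^{n-1}\rho^j$. Any loss from level $i$ increases $V$ by at most $\rho^i/(\rho-1)$. Lemma 6 gives
$$\mathcal DV\le-\rho^i\big(c_1/e-O(1/C_3)-1/n\big).$$
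For a large constant $C_3$, Lemma 1 yields $\mathbb E\tau=O(n^2e^{C_3pn^2})$. ∎

**Corollary 1.** Fix $\varepsilon>0$. There are $c,C>0$ such that, for $p\le1-\varepsilon$,
$$\mathbb E\tau=\Theta(n^2)\,e^{\Theta(\min\{pn^2,n\})}\ \text{ if }k\le cpn^2,\qquad\mathbb E\tau=\Theta(n^2)\ \text{ if }k\ge Cpn^2.$$
The minimum over $k$ of the expected running time is $\Theta(n^2+pn^4)$.

*Proof.* Since $J=0$, both formulas follow from Theorems 1 and 2 and Lemma 4. The choice $k=\lceil Cpn^2\rceil$ attains the stated running time. If $k>cpn^2$, Lemma 4 gives the matching lower bound. If $k\le cpn^2$, the first formula does, because $e^{\Omega(\min\{pn^2,n\})}=\Omega(pn^2)$. ∎

## 4 Robustness to Posterior Noise

Let $g_\lambda(d)=P(\mathcal N(0,1)\le\lambda d)$. Under Gaussian noise,
$$a(x,y)=g_\lambda(\mathrm{LO}(y)-\mathrm{LO}(x)),\qquad\lambda=\sqrt{k/(2\sigma^2)}.\tag{5}$$
We locate the threshold by studying the bits around the first zero on a time scale of $n$ iterations.

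### 4.1 The Front Process

A *configuration* $\eta\in\{0,1\}^{\mathbb Z}$ has a first zero and infinitely many further zeros. Its *front* $F(\eta)$ is the site just before the first zero. Let $\Delta_j(\eta)=0$ if there is a zero left of $j$. Otherwise let $\Delta_j(\eta)$ be the distance from $j$ to the next zero on its right.

Each site has a Poisson clock of rate 1. When the clock of $j$ rings, a uniform $U\in[0,1]$ is drawn. The site becomes 1 if $U\le g_\lambda(\Delta_j(\eta))$, and 0 otherwise.

Thus the front retreats by $d$ at rate $g_\lambda(-d)$, and it can advance only when the first zero rings. These events have finite total rate. Between them, sites beyond the first zero are simply refreshed with fair bits, so the process is well defined. The function $\Delta_j$ is nonnegative and increasing in $\eta$. Hence common clocks and common variables $U$ preserve the order $\eta\le\eta'$ between processes with parameters $\lambda\le\lambda'$.

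For $K\ge1$, let $\mathcal K_K$ be the set of configurations with front 0 that have at least $j/K-K$ zeros in $[1,j]$ for all $j\ge1$.

**Lemma 7.** There is a strictly increasing function $v$ on $(0,\infty)$ with
$$v(\lambda)\ge g_\lambda(1)-\sum_{d\ge1}d\,g_\lambda(-d)\tag{6}$$
and the following property. For all $\lambda$, $K$, $\varepsilon>0$ and all sufficiently large $T$, every start in $\mathcal K_K$ satisfies
$$P\big(|F(\eta_t)-v(\lambda)t|\le\varepsilon T\text{ for all }t\le T\big)\ge1-\varepsilon.$$

*Proof.* *Existence.* First suppose that all but finitely many sites beyond the first zero start as independent fair bits. Call these sites *hidden*, and call the other sites beyond the first zero *exposed*. We observe only three kinds of events.

- The first zero rings. We see $U$ and inspect the sites up to the next zero, which exposes them.
- The front retreats by $d$. This creates $d$ exposed sites.
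- An exposed site rings. We do not look at its new value, and it becomes hidden.

Given the observations, the hidden sites remain independent fair bits. An inspection exposes at most a geometric number of them, with mean 2. The number of exposed sites is thus dominated by an infinite-server queue with service rate 1 and batch arrivals of finite total intensity $2+\sum_d d\,g_\lambda(-d)$. This queue is positive recurrent.

A *cycle* starts with no exposed site. It ends at the first observed event after which there is again none. Cycles are independent and identically distributed up to translation. Their duration has finite mean, and by Wald's identity so does their number of exposures.

The total advance and the total retreat in a cycle are each at most its number of exposures. The strong law of large numbers now gives, almost surely,
$$\frac{F(\eta_t)}t\to v(\lambda):=\frac{\mathbb E[\text{displacement in a cycle}]}{\mathbb E[\text{duration of a cycle}]}.$$
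This implies the claimed estimate for such starts. Advances occur at rate at least $g_\lambda(1)$, which gives (6).

*Strict monotonicity.* Couple $\eta\le\eta'$ with parameters $\lambda<\lambda'$, from the same start without exposed sites. Call a cycle of $\eta$ *special* if it consists of exactly the following two events. First, the first zero $j$ rings, with $\eta(j+1)=0$ and $g_\lambda(1)<U\le g_{\lambda'}(1)$. Then site $j+1$ rings. Special cycles have positive probability, and $\eta'(j)=1$ at the end of one.

After every special cycle, modify $\eta$ by setting $\eta(j)=1$ and $\eta(j+1)=0$. This preserves $\eta\le\eta'$, leaves no exposed site, and advances the front by one. The modified process has the same cycle durations and a strictly larger mean displacement. Hence $v(\lambda')>v(\lambda)$.

*Uniformity.* Given $\eta\in\mathcal K_K$, let $\tilde\eta$ agree with it up to a site $M$ and have hidden fair bits beyond $M$. Couple the two processes. Their fronts agree forever unless $\tilde\eta$ inspects a site beyond $M$ before that site first rings.

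Choose $Q=Q(\varepsilon)$ so that, for any $t_0$, with probability at least $1-\varepsilon/4$ at most $Q(t+1)$ hidden sites are inspected during $[t_0,t_0+t]$, for all $t\ge0$. This is possible because the count is dominated by a compound Poisson process with geometric jumps. Next choose $t_0$ with $Qe^{1-t_0}\le\varepsilon/4$. Finally choose $M$, uniformly over $\mathcal K_K$, so that with probability at least $1-\varepsilon/4$ two initial zeros in $[1,M]$ do not ring before $t_0$.

On these two events, site $M+j$ is not inspected before time $t_0+j/Q-1$. The probability that some site $M+j$ has not rung by its respective time is at most $\sum_{j\ge1}e^{1-t_0-j/Q}\le\varepsilon/4$. There are only finitely many initial laws of $\tilde\eta$, so the first part completes the proof. ∎

Define
$$\lambda_c=\inf\{\lambda>0:v(\lambda)>0\},\qquad\kappa=2\lambda_c^2.$$
Then $v>0$ above $\lambda_c$ and $v<0$ below it. The right side of (6) is continuous and exceeds $0.76-0.46$ at $\lambda=1/\sqrt2$. Thus $\kappa<1$. We show $\kappa>0$ in Theorem 3.

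### 4.2 From the Front Process to the (1+1)-EA

To reuse the argument in Section 5, we work under two conditions. Let $I\subseteq[0,n-1]$ be an interval of levels.

**(A)** Uniformly over $x\ne1^n$, the level increases with probability $\Omega(1/n)$, and $\sum_d d^2P(\text{the level drops by }d)=O(1/n)$.

**(B)** Uniformly over all $x$ of level $i\in I$ and all $y$,
$$a(x,y)=g_{\lambda_i}\big(\mathrm{LO}(y)-i+\omega_i(m(y)-m(x))\big)+o(1).$$
Here the $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$, $0\le\omega_i\le1/(n-i)$, and $\omega_i=O(1/n)$.

By (A), the sum $S$ of all drops during $Tn$ iterations, for $T\ge1$, satisfies
$$\mathbb ES^2=O(T^2).\tag{7}$$

**Lemma 8.** Assume (A) and (B), and fix $\lambda$, $K$ and $\varepsilon>0$. Take a sufficiently large constant integer $T$, and then a sufficiently large constant integer $w$. Start from $x$ of level $i$ with $[i-w,i+w]\subseteq I$, and put $\varrho=e^{-i/n}$. Each of the following holds with probability at least $1-\varepsilon$.

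(a) If $\lambda_j\ge\lambda$ on $I$, then $\mathrm{LO}(\xi_t)\ge i+v(\lambda)\varrho t/n-\varepsilon T$ for all $t\le Tn$ before the level first reaches $i+w$ or more.

(b) Suppose $\lambda_j\le\lambda$ on $I$. Suppose also that $x$, padded with ones on the left and zeros on the right, is a translate of an element of $\mathcal K_K$. Then $i-w\le\mathrm{LO}(\xi_t)\le i+v(\lambda)\varrho t/n+\varepsilon T$ for all $t\le Tn$.

*Proof.* Run the front process with parameter $\lambda$, and observe it at times $\varrho t/n$. In (a), start it with front $i$ followed by zeros. In (b), start it from the padded $x$. Let $B=\{i-w+1,\dots,i+w\}$.

With probability tending to 1 as $w\to\infty$, the first three zeros of $\eta$ stay in $B$ until time $T$. Indeed, its total retreat has mean $O(T)$, and with probability tending to 1 three of its initial zeros in $B$ do not ring. By (7), the level of the EA also stays at least $i-w$ with probability tending to 1. We stop coupling when one of these properties fails or, in (a), when the level is at least $i+w$.

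Until then, we maintain $\xi_t\ge\eta$ on $B$ in (a), and $\xi_t\le\eta$ on $B$ in (b). A mutation flips a prescribed $j\in B$, and no other bit up to $i+w$, with probability $(\varrho+o(1))/n$. In either chain, two or more changes in $B$ within one step have probability $O(n^{-2})$.

Consider such a mutation at a site $j$ where the two chains agree. Among parent and offspring, let $z^-$ have a 0 at $j$ and $z^+$ a 1. Put
$$E=\mathrm{LO}(z^+)-\mathrm{LO}(z^-)+\omega\,(m(z^+)-m(z^-)),$$
where $\omega$ belongs to the parent's level. The argument in (B) is $E$ for an upward flip and $-E$ for a downward flip.

- In (b), both strings have at least two zeros in $B$. So $E=\Delta_j(\xi_t)+o(1)\le\Delta_j(\eta)+o(1)$.
- In (a), if $z^-$ has at least two zeros in $B$, then $E\ge\Delta_j(\xi_t)-o(1)\ge\Delta_j(\eta)-o(1)$.
- In (a), if $z^-$ has only one zero in $B$, then it is the parent. Hence $\omega\,m(z^-)\le1$ and $\mathrm{LO}(z^+)-\mathrm{LO}(z^-)\ge\Delta_j(\eta)+1$. So $E\ge\Delta_j(\eta)$.

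Up to $o(1/n)$, the upper chain is therefore at least as likely as the lower one to flip a common 0, and at most as likely to flip a common 1. Couple these flips maximally, and place flips of different sites on disjoint events. This is possible because their total probability is $O(1/n)$. Complete each transition according to its own conditional law.

The order fails with probability $o(1/n)$ per step, and hence $o(1)$ overall. Lemma 7, applied with $\varepsilon/2$, gives both claims. ∎

**Lemma 9.** Assume (A), and (B) with $I=[i_0,n-1]$ and $\lambda_i\ge\lambda$ for a fixed $\lambda>\lambda_c$. Suppose the expected one-step gain in level is $\Omega(1/n)$ at all levels below $2i_0$. Then $\mathbb E\tau=O(n^2)$.

*Proof.* Let $v=v(\lambda)>0$. Apply Lemma 8(a) with a small $\varepsilon$ and $w\ge vT$. From a level $i\in[i_0+w,n-w-1]$, run a *stage* of $Tn$ iterations, stopping early if the level is at least $i+w$. By (7) and the Cauchy–Schwarz inequality, the expected gain is at least
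$$(1-\varepsilon)(v/e-\varepsilon)T-O(\sqrt\varepsilon\,T)=\Omega(T).$$

By (A), from any solution, any fixed number of level changes take $O(n)$ expected iterations and are all increases with probability $\Omega(1)$. From a level below $2w$, we instead let the stage last until the level is at least $2w$. This gains at least 1 in $O(n)$ expected iterations. Every remaining level below $i_0+w$ is below $2i_0$, and there a stage is one iteration.

In each stage, the expected gain is $\Omega(1/n)$ times the expected duration. Summing over stages, a level of at least $n-w$ is reached in $O(n^2)$ expected iterations from any start. From there, consecutive increases reach $1^n$ with probability $\Omega(1)$. After a failure we repeat the argument. ∎

**Lemma 10.** Assume (A), and (B) with $I=[n-L,n-1]$, $L=\Omega(n)$ and $\lambda_i\le\lambda$ for a fixed $\lambda<\lambda_c$. For the window of length $L$, suppose there is a constant $\beta>0$ such that:

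- $(N_\beta)$ holds at every $x\ne1^n$;
- for every fixed $D$ and large $n$, each $x$ with a zero outside the window and $u\ge D$ satisfies $a(x,x^l)\ge\beta$ for $u-D<l\le u$.

Then $\mathbb E\tau=e^{\Omega(n)}$.

*Proof.* Take $\theta=\theta_0$ and $C'=1+C_0\theta$. Inequality (1) gives
$$\mathcal D\Phi\le C_0\theta\Phi,\qquad\mathcal D\Phi\le C'e^{\theta u}-\Phi.\tag{8}$$
For a large constant $D$, it also gives $\mathcal D\Phi\le0$ whenever $x$ has a zero outside the window and $u\ge D$.

If $\Phi<C'e^{\theta u}$, then $(1-e^{-\theta})e^{\theta j}2^{-Z_{u+j}}\le C'$ for $1\le j\le L-u$. Hence $Z_{u+j}\ge j/K-K$ for a constant $K$.

Let $v_0=\min\{|v(\lambda)|/e,1/2\}$, and choose $\varepsilon\le v_0/2$ so small that
$$e^{-\theta v_0/4}+\sqrt{2\varepsilon}\,e^{C_0\theta}\le1.\tag{9}$$
Take large $T\ge2$ and $w\ge\max\{D,T\}$ as in Lemma 8. Call $x$ *critical* if it has no zero outside the window, $w\le u<L-w$, and $\Phi<C'e^{\theta u}$.

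Start from a critical $x$ of level $i$. Let $A_t$ be the event that
$$i-w\le\mathrm{LO}(\xi_{t'})\le i-v_0t'/n+\varepsilon T\quad\text{for all }t'\le t.$$
By Lemma 8(b), $P(A_{Tn})\ge1-\varepsilon$. For $\phi_t=\mathbb E[\Phi(\xi_t)\mathbf 1_{A_t}]/\Phi(x)$, the second part of (8) gives
$$\phi_{t+1}\le(1-1/n)\phi_t+(C'/n)\,e^{\theta(\varepsilon T-v_0t/n)}.$$
As $\theta v_0\le1/2$, it follows that $\phi_{Tn}=O(e^{-\theta v_0T/2})$, with a constant independent of $T$.

Put $Y=(\Phi(\xi_{Tn})/\Phi(x))^{1/T}$. For large $T$, Markov's inequality shows that $Y\le e^{-\theta v_0/4}$ with probability at least $1-2\varepsilon$. The first part of (8) gives $\mathbb EY^T\le e^{C_0\theta T}$, and hence $\mathbb EY^2\le e^{2C_0\theta}$. By the Cauchy–Schwarz inequality and (9), $\mathbb EY\le1$.

Now divide the run into stages: $Tn$ iterations from a critical solution, and one iteration otherwise. Let $N\le\tau$ be the number of stages completed when $\Phi\ge e^{\theta(L-w)}$ first holds at a stage boundary.

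Before then, a noncritical solution has either $\mathcal D\Phi\le0$ or $\Phi<C'e^{\theta w}=O(1)$. By Jensen's inequality, $\Phi^{1/T}$ therefore increases in expectation by at most a constant in every stage. Thus $P(N\le t)=O(1+t)\,e^{-\theta(L-w)/T}$, which proves the lemma. ∎

### 4.3 The Threshold

**Theorem 3.** The constant $\kappa$ lies in $(0,1)$. Fix $\varepsilon>0$. Under additive Gaussian noise,
$$\mathbb E\tau=e^{\Theta(n)}\ \text{ if }k\le(\kappa-\varepsilon)\sigma^2,\qquad\mathbb E\tau=\Theta(n^2)\ \text{ if }k\ge(\kappa+\varepsilon)\sigma^2.$$

*Proof.* Let $\lambda$ be as in (5). Lemma 4 gives $\mathbb E\tau=\Omega(n^2)$. From any solution with $z$ zeros, the next $z$ iterations remove them one by one with probability at least $z!/(2en)^z\ge e^{-2en}$. Thus $\mathbb E\tau=e^{O(n)}$.

If $\lambda$ exceeds a large constant, the expected one-step gain is at least $\frac1n\big(\frac1{2e}-\sum_d d\,g_\lambda(-d)\big)=\Omega(1/n)$. So $\mathbb E\tau=O(n^2)$.

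For small $\lambda$, use Lemma 5 with $L=n$, $\beta=1/2$, $\alpha=1/4$, $\mathcal E=\emptyset$ and a large constant $D$. It gives $\mathbb E\tau=e^{\Omega(n)}$ whenever $\lambda\le1/(2D)$.

For $\lambda$ in any compact subset of $(0,\infty)$, conditions (A) and (B) hold with $\lambda_i=\lambda$ and $\omega_i=0$. Lemma 9 with $i_0=0$ and Lemma 10 with $L=n$ give the two remaining bounds. Finally, $\lambda_c=0$ is impossible, since Lemma 9 would then contradict the bound for small $\lambda$. ∎

For $\sigma\ge1$, the best expected running time is therefore $\Theta(\sigma^2n^2)$. Since $\kappa<1$, LeadingOnes needs no sampling at $\sigma=1$, although OneMax then takes exponential time (Qian et al., 2018, Theorem 6).

## 5 Comparing Prior and Posterior Noise

Near the optimum, one-bit noise has variance about $(p/3-p^2/4)n^2$, and one level is worth about $1-p$. We show that it has the same threshold as Gaussian noise of variance
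$$\sigma_p^2=\frac{p(4-3p)}{12(1-p)^2}\,n^2.$$

**Theorem 4.** Fix $p\in(0,1)$ and $\varepsilon>0$. Under one-bit noise,
$$\mathbb E\tau=e^{\Theta(n)}\ \text{ if }k\le(\kappa-\varepsilon)\sigma_p^2,\qquad\mathbb E\tau=\Theta(n^2)\ \text{ if }k\ge(\kappa+\varepsilon)\sigma_p^2.$$

*Proof.* Lemma 4 and Theorem 2 give $\Omega(n^2)\le\mathbb E\tau\le e^{O(n)}$. By Corollary 1 we may assume $k=\Theta(n^2)$, so that $s=\Theta(1)$. Lemma 6(b,c) then gives (A), with $q_d=O(d^{-4})$.

We verify (B) at the levels $i\ge\zeta n$, for any fixed $\zeta>0$. At level $i$, one evaluation has variance $V_i+O(n)$, where
$$V_i=\frac{pi^3}{3n}-\frac{p^2i^4}{4n^2}.$$
Put $\lambda_i=\gamma_i\sqrt{k/(2V_i)}$ and $\omega_i=p/(n\gamma_i)\le1/(n-i)$. If $|\mathrm{LO}(y)-i|\le n^{1/3}$, then $f^{\rm n}(y)$ has variance $(1+o(1))V_i$, and
$$\mu(y)-\mu(x)=\gamma_i\big(\mathrm{LO}(y)-i+\omega_i(m(y)-m(x))\big)+o(1).$$
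The Berry–Esseen theorem gives (B), since the evaluations are bounded by $n$ and have variance $\Omega(n^2)$. For all other $y$, the gap has absolute value $\Omega(n^{1/3})$. By Chebyshev's inequality, both sides of (B) are then within $o(1)$ of the same value, 0 or 1.

The sequence $\lambda_i$ is decreasing, and $2\lambda_n^2=k/\sigma_p^2$.

*Above the threshold.* Here $2\lambda_i^2\ge\kappa+\varepsilon$. Let $i_0=\lceil\zeta n\rceil$. At levels below $2i_0$, one evaluation has variance $O(\zeta^3n^2+n)$. The worse offspring bounded by $q_d$ in Lemma 6(c) have gap at least $(1-p)/2$. By Chebyshev's inequality, we may thus replace $q_d$ by $O(\min\{\zeta^3+1/n,\ d^{-4}\})$. For small $\zeta$, the gain (4) is then $\Omega(1/n)$, and Lemma 9 applies.

*Below the threshold.* Take $L=\lfloor\zeta n\rfloor$. Choose the constant $\zeta\le\min\{1/2,c_1s\}$ so small that $2\lambda_i^2\le\kappa-\varepsilon/2$ for $i\ge n-L$. If $x$ has a zero outside the window, then $(N_{1/2})$ holds. Otherwise the relevant gaps are at most $L/n\le c_1s$, so $(N_{c_1})$ holds.

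It remains to check the second hypothesis of Lemma 10. It is immediate if $x$ has two or more zeros outside the window. If it has exactly one, then $\operatorname{Var}f^{\rm n}(x)=\Omega(n)$. This is known for $\mathrm{LO}(x)\ge n/4$. Otherwise, the value $\mathrm{LO}(x)+m(x)\ge n/2$ has probability $p/n$ and lies at distance $\Omega(n)$ from the mean.

Hence $\hat f(x^l)-\hat f(x)$ has standard deviation $\Omega(n^{-1/2})$. Its summands are $O(1/n)$, and the gap is at most $D/n$. Lemma 2 bounds the acceptance probability below by a constant independent of $D$, and Lemma 10 applies. ∎

For $p=1/2$ we have $\sigma_p^2=5n^2/12$. Since $\kappa<1$, the sample size $\lceil5n^2/12\rceil$ can replace $10n^4$. It gives expected running time $\Theta(n^4)$, which is optimal among fixed sample sizes by Corollary 1.

## 6 The Ineffectiveness of Very Large Samples

If $\delta>0$, the string $x^*=1^{n-1}0$ has a larger expected fitness than the optimum. The next theorem shows that the term $J$ in Theorem 2 is necessary. Its proof is a quantitative version of the argument of Qian et al. (2021) for $p=1$ and $k\ge n^5$. Like theirs, it relies on the convention that the optimum must be accepted.

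**Theorem 5.** Under one-bit noise with $J\ge4$, we have $\mathbb E\tau\ge e^{J/4}/(3n)$.

*Proof.* We have $\mu(x^*)-\mu(1^n)=\delta$. The string $1^{n-2}00$ and, by (2), all strings of level at most $n-3$ have mean at most $\mu(x^*)-\gamma_{n-1}\le\mu(x^*)-\delta$.

Let $\mathcal S$ contain $x^*$, and also $1^{n-2}01$ if its mean exceeds $\mu(x^*)-\delta/2$. Every member of $\mathcal S$ has a mean at least $\delta/2$ above that of every nonmember. By (3), an iteration leaves $\mathcal S$ with probability at most $e^{-J/4}$.

From any $x\notin\mathcal S$, mutation produces $x^*$ with at least $1/n$ times the probability of producing $1^n$. By (3), $x^*$ is then accepted with probability at least $1/2$. Unless $\xi_0=1^n$, the chain therefore visits $\mathcal S$ before $1^n$ with probability at least $1/(2n+1)$. ∎

Combining Theorems 1, 2 and 5 with Lemma 4 gives the following. For $p=1$, note that $H=\min\{n,n^2/\sqrt k\}$ and $J=k/n^4$.

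**Corollary 2.** There are absolute constants $c,C>0$ such that, under one-bit noise with any $p\in(0,1]$ and $k\ge1$,
$$\ln\mathbb E\tau=\begin{cases}\Theta(\ln n+J)&\text{if }s\le c(1-p),\\ \Theta(\ln n+H+J)&\text{if }s\ge C(1-p).\end{cases}$$
For $p=1$, the expected running time is polynomial if and only if $k=\Omega(n^4/\log^2n)$ and $k=O(n^4\log n)$.

## 7 Conclusion

On LeadingOnes, sampling does not have to make comparisons almost always correct. It only has to give the front a positive velocity. This yields one sharp threshold constant for Gaussian noise and for one-bit noise with fixed $p<1$, and it determines the order of the best running time in both cases. We have not determined the numerical value of $\kappa$, the behavior at the threshold itself, or a sharp constant when $p$ tends to 0 or 1.
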